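# A Necessary and Sufficient Condition for Root-$n$ Inference on Optimal Dynamic Treatment Regimes with Countably Many Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed Q-learning yields asymptotically normal estimators of the first stage coefficients of a two-stage treatment regime, even with ties, when the second stage model has fixed finite dimension. We determine how far this can be extended when the second stage model is saturated in a discrete history with probabilities $p_1,p_2,\ldots$. Suppose that outcomes are bounded and that the second stage treatment probabilities have a known positive lower bound. Then the first stage coefficient vector can be estimated at the root-$n$ rate at every law with these history probabilities if and only if
$$\sum_j\sqrt{p_j/\ln(e/p_j)}<\infty .$$
When the series converges, one randomized estimator, which knows neither the $p_j$ nor the treatment probabilities, is root-$n$ consistent uniformly over these laws. It is also asymptotically normal at each fixed law, with an estimable variance and no margin condition. When the series diverges, every estimator fails to be root-$n$ consistent at some fixed law without ties. In comparison, the mean of the pseudo-outcomes in Q-learning, or in its stratumwise smoothed versions, has bias $O(n^{-1/2})$ at every law only if the strictly stronger condition $\sum_j\sqrt{p_j}<\infty$ holds.

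**Keywords:** asymptotic normality; Donsker condition; exceptional law; lower bound; saturated model; Wald-type inference

## 1 Introduction

A dynamic treatment regime chooses each of a patient's treatments from the history recorded so far. Q-learning estimates the best two-stage regime backwards. It fits the second stage mean, maximizes the fit over treatments, and regresses the resulting pseudo-outcome on first stage features. The maximum is not differentiable at a tie. Laws under which ties have positive probability are called exceptional, and at such laws the first stage estimator generally has a biased, non-normal limit (Robins, 2004; Laber et al., 2014).

Several responses are available. Moodie and Richardson (2010) and Chakraborty et al. (2010) threshold the estimated treatment contrast. Fan et al. (2019) replace the indicator of a positive contrast by a smooth weight. Their smoothed Q-learning (SQ) estimator has a centered normal limit at both regular and exceptional laws. Such a result must be pointwise in the law (Hirano and Porter, 2012), and it is obtained for a second stage model of fixed dimension. For larger models, Luedtke and van der Laan (2016), Shi et al. (2020) and Whitehouse et al. (2026) obtain root-$n$ inference on the optimal value. They control the bias through margin conditions, which limit the probability of small nonzero contrasts.

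This paper asks when root-$n$ normal inference is possible with no restriction on the contrasts. We let the history take countably many values, with probabilities $p_j$, and give each value its own treatment means. A natural guess is the condition $\sum_j\sqrt{p_j}<\infty$, which is necessary and sufficient for the class of all decision rules to be Donsker (Durst and Dudley, 1980; Borisov, 1981). We show that this condition does limit the SQ estimator and its relatives. It is not the limit of the problem, however. The exact condition is
$$S(p)\equiv\sum_j\sqrt{\frac{p_j}{\ln(e/p_j)}}<\infty. \tag{1.1}$$
Under (1.1), a single estimator is uniformly root-$n$ consistent and asymptotically normal at every fixed law. Without (1.1), even pointwise root-$n$ consistency is impossible, and it remains so if $p$ is known and ties are excluded. Up to constants, $S(p)$ is also the limit of $\sqrt n$ times the minimax risk for the mean outcome under the best second stage rule.

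The logarithm comes from a known principle: approximate a nonsmooth function by a smooth one, and estimate the approximation without bias. This principle and the dual method of moment matching are due to Lepski et al. (1999) and Cai and Low (2011). The closest earlier result is that of Jiao et al. (2018), who estimate the $L_1$ distance between discrete distributions. For a known reference distribution $q$ they find the rate $\sum_j\min\{q_j,\sqrt{q_j/(n\ln n)}\}$, under a growth condition that keeps this rate polynomially slower than $n^{-1/2}$. They also use square roots of probabilities when both distributions are unknown. Hao and Orlitsky (2020) obtain related gains for additive Lipschitz functionals, and Zeng et al. (2024) study average treatment effects with many strata. To our knowledge, neither the boundary (1.1) nor a limit distribution valid up to it has been obtained before.

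Section 2 gives the model and the estimator. Section 3 develops its asymptotic theory, Section 4 gives the lower bounds, and Section 5 concludes. Appendix A proves the theorems and Appendix B the lemmas.

We write $|x|$ for the $\ell_1$ norm, $u_a$ for the $a$th unit vector, $z_+=\max(z,0)$, and $\mathbb E_n$ for the sample mean. The constant $C$ may change between occurrences, but depends only on the numbers $M$ and $\eta$ introduced below.

## 2 The Set-up and Two Ways of Smoothing

We observe $n$ i.i.d. copies of $(X_1,A_1,Y_1,X_2,A_2,Y_2)$. The history $H=(X_1,A_1,X_2)$ takes values in a countable set, labelled $1,2,\ldots$. We call these values strata, write $p_j=P(H=j)$, and omit strata of probability zero from all sums. The second treatment $A=A_2$ takes values in $\{1,\ldots,M\}$, where $M\ge2$ is fixed. Put $Y=Y_1+Y_2$.

**Assumption A1.** (i) $0\le Y\le1$. (ii) $\pi_{ja}\equiv P(A=a\mid H=j)\ge\eta$ for all $j$ and $a$, where $\eta\in(0,1/M]$ is known. (iii) $Y_1$ is integrable and $\mathbb E[Y_1\mid H,A]=\mathbb E[Y_1\mid H]$.

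**Assumption A2.** The first stage regressor $B_1$ is a known bounded function of $(X_1,A_1)$ and includes an intercept. The matrix $\Sigma=\mathbb E[B_1B_1']$ is nonsingular.

A1(iii) holds when $A$ is randomized on the basis of $H$. Let $b_j$ be the value of $B_1$ in stratum $j$. Define
$$\mu_{ja}=\mathbb E[Y\mid H=j,A=a],\qquad v_j=\max_a\mu_{ja},\qquad V=\sum_jp_jv_j .$$
With $Q_2(j,a)=\mathbb E[Y_2\mid H=j,A=a]$, the first stage parameter of Q-learning is
$$\beta_1^*=\Sigma^{-1}\mathbb E\big[B_1\{Y_1+\max_aQ_2(H,a)\}\big]=\Sigma^{-1}\sum_jp_jb_jv_j .$$
It has its usual causal meaning under consistency and sequential ignorability.

Let $\mathcal P(p)$ be the set of laws that satisfy A1 and have stratum probabilities $p$. We call a law regular if each stratum has a unique best treatment. For a fixed vector $c$, put
$$w_j=c'\Sigma^{-1}b_j,\qquad s_j=\sqrt{p_j/\ln(e/p_j)},\qquad S_c(p)=\sum_j|w_j|s_j .$$
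The weights $w_j$ are bounded, and $c'\beta_1^*=\sum_jw_jp_jv_j$. The choice $c=\mathbb E[B_1]$ gives $w_j\equiv1$. Hence $S_c(p)$ is finite for every $c$ exactly when (1.1) holds.

### 2.1 Smoothing the Treatment Weights

For $M=2$, let $\hat\mu_{ja}$ be the sample means and $\hat\tau_j=\hat\mu_{j2}-\hat\mu_{j1}$. The SQ estimate of $v_j$ is $\hat\mu_{j1}+\hat\tau_jK(\hat\tau_j/\alpha)$, where $K$ is a distribution function and $\alpha$ is a bandwidth. This is a weighted average of the two sample means.

More generally, call $\check V=\sum_j\mathbb E_n[1\{H=j\}]\,\check v_j$ a *weighting estimator* if each $\check v_j$ has two properties:

- it lies in $[0,1]$ and depends on the data only through the observations in stratum $j$;
- it lies between the smallest and largest treatment sample means whenever all treatments occur in the stratum.

This class contains Q-learning and stratumwise thresholding. It also contains SQ with any kernel and any bandwidths that are nonrandom or chosen within strata. Theorem 5 shows that the class cannot reach (1.1).

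### 2.2 Smoothing on the Square-Root Scale

Let $D\le2M$. Let $\Psi:[0,\infty)^D\to\mathbb R$ satisfy $\Psi(0)=0$ and $|\Psi(x)-\Psi(y)|\le\Lambda|x-y|$. Let $Z$ have $D$ independent coordinates with density $k(z)\propto\{\sin(z/4)/z\}^4$. Taking squares and square roots coordinatewise, define
$$F(x)=\mathbb E\,\Psi\{(\sqrt x+\alpha Z)^2\}-\mathbb E\,\Psi\{(\alpha Z)^2\},\qquad G(N)=\partial^N\{e^{x_1+\cdots+x_D}F(x)\}\big|_{x=0}, \tag{2.1}$$
where $N$ is a vector of nonnegative integers. The function $G$ plays the role for Poisson counts that the kernels of Stefanski and Carroll (1990) play for additive noise.

**Lemma 1** *The function $F$ extends to an entire function. There is a constant $\kappa\ge1$, depending only on $M$, such that the following hold for every $\alpha>0$.*

*(i) $G(0)=0$ and $|G(N+u_a)-G(N)|\le\kappa\Lambda e^{D/(4\alpha^2)}$ for all $N$ and $a$.*

*(ii) $|F(x)-\Psi(x)|\le\kappa\Lambda\min\{|x|,\alpha|x|^{1/2}\}$.*

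*(iii) If $N$ has independent Poisson coordinates with mean vector $x$, then $\mathbb EG(N)=F(x)$ and $\operatorname{Var}G(N)\le DL^2|x|$, where $L$ is any bound on the increments in (i).*

For $t\in(0,1]$ set
$$\alpha(t)=\{4M/\ln(e/t)\}^{1/2},\qquad L(t)=\kappa(e/t)^{1/8}.$$
At bandwidth $\alpha(t)$, the increments of $G$ are at most $\Lambda L(t)$. The root-smoothed Q-learning (RSQ) algorithm has three steps. All auxiliary random draws are made independently.

**Step 1.** Use the first $n_0=\lceil n^{3/4}\rceil$ observations as a pilot sample. Compute its stratum frequencies $\tilde p_j$ and treatment means $\tilde\mu_{ja}$, with empty means set to zero. Call stratum $j$ *frequent* if $\tilde p_j\ge n^{-1/4}$, and *rare* otherwise. In a frequent stratum, the active treatments are
$$\mathcal A_j=\{a:\tilde\mu_{ja}\ge\max\nolimits_{a'}\tilde\mu_{ja'}-n^{-1/8}\}.$$

**Step 2.** The other $m=n-n_0$ observations form the main sample, with stratum frequencies $\hat p_j$. Label observation $i$ a success with probability $Y_i$, and a failure otherwise. Estimate $p_jv_j$ by $\hat V_j$, as follows.

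(a) Suppose $j$ is frequent and $\mathcal A_j=\{a\}$. Let $\hat v_j$ be the main sample mean of $Y$ in cell $(j,a)$, and put $\hat V_j=\hat p_j\hat v_j$.

(b) Suppose $j$ is frequent and has $d\ge2$ active treatments. Put $\nu=\eta n\tilde p_j/8$ and $L=L(\tilde p_j)$. Let $G$ correspond to the maximum of $d$ coordinates and the bandwidth $\alpha(\tilde p_j)$. For each active $a$, draw a Poisson$(\nu)$ number and take the first that many observations in cell $(j,a)$. List the treatments of all the resulting successes in random order, as $a_1,\ldots,a_R$. For $0\le t\le R$ define
$$g_t=\mathbb E^*G(u_{a_1}+\cdots+u_{a_t}+u_{a^*_{t+1}}+\cdots+u_{a^*_R}),$$
where $\mathbb E^*$ averages over starred labels that are independent and uniform on $\mathcal A_j$. Let $\omega_t$ be the variance of $g_t$ when $a_t$ is redrawn uniformly with $a_1,\ldots,a_{t-1}$ fixed. The increment bound gives $\omega_t\le L^2$. Draw $\zeta\sim N(0,1)$ and put
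$$\hat v_j=\frac1\nu\Big[\frac Rd+g_R-g_0+\zeta\Big\{\sum_{t=1}^R(L^2-\omega_t)\Big\}^{1/2}\Big],\qquad\hat V_j=\hat p_j\hat v_j. \tag{2.2}$$

(c) For the rare strata, draw one Poisson$(n/2)$ number and take the first that many main observations. Let $N^{(j)}$ contain the success and failure counts for each treatment in stratum $j$. Let $G$ correspond to the bandwidth $\alpha(n^{-1/4})$ and the function
$$\Psi(x)=\max_a\frac{|x|\,x_{a1}}{\max(x_{a0}+x_{a1},\ \eta|x|)},\qquad\Psi(0)=0, \tag{2.3}$$
where the subscripts 1 and 0 denote success and failure. Put $\hat V_j=2G(N^{(j)})/n$.

**Step 3.** With $\hat\Sigma=\sum_j\hat p_jb_jb_j'$, put $\hat\beta_1=\hat\Sigma^{-1}\sum_jb_j\hat V_j$. Let $\hat V$ be $\sum_j\hat V_j$ truncated to $[0,1]$.

Only finitely many $\hat V_j$ are nonzero, because $G(0)=0$. If Step 2 needs observations that are unavailable, set every $\hat V_j=0$. If $\hat\Sigma$ is singular, set $\hat\beta_1=0$.

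At a tie, $g_t$ is a martingale, and the last term of (2.2) raises its conditional variances to a constant. That term has conditional mean zero at every law, so it restores normality without adding bias. Completing a conditional variance is a standard device in martingale limit theory (e.g., Bolthausen, 1982). Luedtke and van der Laan (2016) use a different martingale to handle ties.

## 3 Asymptotic Theory for the RSQ Algorithm

### 3.1 Consistency and Rate of Convergence

Let $r_{nj}=\min\{p_j,s_j/\sqrt n\}$. By dominated convergence, $\sum_jr_{nj}\to0$ for every $p$.

**Theorem 1** *Suppose that A1 and A2 hold.*

*(i) For every $p$ and $c$, uniformly over $\mathcal P(p)$,*
$$c'(\hat\beta_1-\beta_1^*)=O_P\Big(n^{-1/2}+\sum_j|w_j|r_{nj}\Big).$$

*(ii) For every $p$ and $n$,*
$$\sup_{P\in\mathcal P(p)}\mathbb E|\hat V-V|\le C\sum_jr_{nj}\le CS(p)/\sqrt n .$$

### 3.2 Asymptotic Normality and Variance Estimation

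Let $\varepsilon_j=v_j-b_j'\beta_1^*$, and let $d_j$ be the number of best treatments in stratum $j$. When $d_j=1$, denote the best treatment by $a(j)$. Define
$$\gamma_j=\begin{cases}p_j\operatorname{Var}\{Y\mid H=j,A=a(j)\}/\pi_{j,a(j)},&d_j=1,\\[2pt] 8\eta^{-1}p_jv_j\{d_j^{-1}+d_jL(p_j)^2\},&d_j\ge2.\end{cases} \tag{3.1}$$

**Theorem 2** *Suppose that A1 and A2 hold and that $S_c(p)<\infty$. At every $P\in\mathcal P(p)$,*
$$\sqrt n\,c'(\hat\beta_1-\beta_1^*)\xrightarrow{d}N(0,\sigma_c^2),\qquad\sigma_c^2=\sum_jw_j^2(p_j\varepsilon_j^2+\gamma_j)<\infty .$$
*If $P$ is regular, then also*
$$c'(\hat\beta_1-\beta_1^*)=\mathbb E_n\Big[w_H\Big\{\varepsilon_H+\frac{1\{A=a(H)\}}{\pi_{H,a(H)}}(Y-v_H)\Big\}\Big]+o_P(n^{-1/2}). \tag{3.2}$$

**Remark 1** At regular laws the auxiliary randomization has no first order effect. For $B_1=1$ and $M=2$, the influence function in (3.2) is the canonical gradient in Theorem 1 of Luedtke and van der Laan (2016). Nonzero contrasts may accumulate at zero at any speed.

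**Remark 2** For a kernel supported on $[-1,1]$, the SQ and Q-learning pseudo-outcomes differ by at most $\alpha$. The normality of SQ at ties therefore relies on wide bandwidths, such as the order $n^{-2/5}$ recommended by Fan et al. (2019). Contrasts of order $\alpha$ then incur errors of order $\alpha$, even with finitely many strata. Theorems 1 and 2 give normality together with a uniform root-$n$ rate.

For a frequent stratum, let $\tilde v_j=\max_a\tilde\mu_{ja}$. Compute $\tilde\gamma_j$ from (3.1) using pilot frequencies and variances, $\tilde v_j$ for $v_j$, and $\mathcal A_j$ for the set of best treatments. Truncate the estimated treatment probabilities below at $\eta$. With $\hat w_j=c'\hat\Sigma^{-1}b_j$, put
$$\hat\sigma_c^2=\sum_{j\text{ frequent}}\hat w_j^2\{\tilde p_j(\tilde v_j-b_j'\hat\beta_1)^2+\tilde\gamma_j\}.$$

**Theorem 3** *Under the conditions of Theorem 2, $\hat\sigma_c^2\to\sigma_c^2$ in probability. If $\sigma_c>0$, then $\sqrt n\,c'(\hat\beta_1-\beta_1^*)/\hat\sigma_c\xrightarrow{d}N(0,1)$.*

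Wald intervals thus have the nominal limiting coverage at each fixed law with $\sigma_c>0$. We do not claim uniform coverage.

## 4 Necessity of the Summability Condition

### 4.1 Lower Bounds for All Estimators

The estimators in this subsection may be randomized and may depend on $p$ and on the treatment probabilities.

**Theorem 4** *Suppose that A2 holds.*

*(i) Suppose that $S_c(p)=\infty$. There are sample sizes $n_l\to\infty$ and a prior on the regular laws in $\mathcal P(p)$ with the following property. For every estimator sequence $\hat\theta_n$, at almost every law under this prior,*
$$\sqrt{n_l}\,|\hat\theta_{n_l}-c'\beta_1^*|\to\infty\quad\text{in probability}.$$

*(ii) For every $p$ and $n$,*
$$\inf_{\hat\theta_n}\sup_{P\in\mathcal P(p)}\mathbb E|\hat\theta_n-V|\ge\frac1{C\sqrt n}\sum_{j:\,np_j\ge\ln(e/p_j)}s_j .$$

Combining Theorems 1, 2 and 4(i) gives the main conclusion.

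**Corollary 1** *Under A1 and A2, the following are equivalent for each $p$ and $c$.*

*(a) $S_c(p)<\infty$.*

*(b) Some estimator of $c'\beta_1^*$ is root-$n$ consistent at every regular law in $\mathcal P(p)$.*

*(c) Some estimator of $c'\beta_1^*$ is root-$n$ consistent uniformly over $\mathcal P(p)$.*

*(d) Some estimator of $c'\beta_1^*$ has a centered, possibly degenerate, normal limit at rate $\sqrt n$ at every law in $\mathcal P(p)$.*

*When these hold, the RSQ estimator satisfies (b), (c) and (d). For the whole vector $\beta_1^*$, the same statements hold with (1.1) in place of (a).*

The vector statement follows from the Cramér–Wold device and the choice $c=\mathbb E[B_1]$. Theorems 1(ii) and 4(ii) also show that the lower and upper limits of $\sqrt n$ times the minimax risk for $V$ lie between $S(p)/C$ and $CS(p)$.

### 4.2 A Lower Bound for Smoothed Q-learning

**Theorem 5** *Every weighting estimator satisfies*
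$$\sup_{P\in\mathcal P(p)}|\mathbb E\check V-V|\ge\frac1{128M\sqrt n}\sum_{j:\,np_j\ge1}\sqrt{p_j}.$$
*If $\sum_j\sqrt{p_j}=\infty$, then for every sequence of weighting estimators there is a fixed law in $\mathcal P(p)$ at which $\limsup_n\sqrt n\,|\mathbb E\check V-V|=\infty$.*

**Remark 3** Let $p_j\propto j^{-2}\{\ln(ej)\}^{-\lambda}$. The Donsker condition holds exactly when $\lambda>2$, whereas (1.1) holds exactly when $\lambda>1$. For $1<\lambda\le2$, RSQ gives root-$n$ normal inference at every law, while every weighting estimator has unbounded root-$n$ bias at some law. For $\lambda=0$, the bounds above show that the minimax risk for $V$ has exact order $\sqrt{\ln n/n}$. The worst-case bias of a weighting estimator is then at least of order $(\ln n)/\sqrt n$.

## 5 Concluding Remarks

For a saturated second stage with bounded outcomes and a known overlap bound, (1.1) marks exactly how far root-$n$ normal inference at every law can be extended. The obstruction beyond it comes from many small nonzero treatment effects, so excluding exceptional laws does not help.

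The RSQ algorithm is designed to show that the boundary can be attained. Its constants are large, its variance at ties is not optimized, and we have not studied it numerically. When (1.1) fails, our upper and lower risk bounds need not match. The corresponding boundary for three or more stages is not addressed here.

## A Proofs of the Main Results

We use the elementary inequalities
$$p_j\le\sqrt n\,r_{nj}\le s_j,\qquad p_j^{3/4}\le Cs_j,\qquad p_j\ln(e/p_j)\le Cs_j. \tag{A.1}$$
For $N\sim\operatorname{Bin}(r,q)$ we also use
$$\mathbb E\frac1{\max(N,1)}\le\frac2{(r+1)q},\qquad\mathbb E\binom Nl\le\frac{(rq)^l}{l!}. \tag{A.2}$$

**Proof of Theorem 1** We may take $n$ large enough that $m\ge3n/4$. Smaller $n$ are covered in (ii) by enlarging $C$, because $\sum_jr_{nj}\ge n^{-1/2}$.

*Step 1. The pilot sample.* Let $\mathcal E$ be the event that

- $\sup_j|\tilde p_j-p_j|\le n^{-1/4}/2$, and
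- $|\tilde\mu_{ja}-\mu_{ja}|\le n^{-1/8}/2$ for all $a$ and all $j$ with $p_j\ge n^{-1/4}/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the first requirement fails with probability at most $2\exp(-n^{1/4}/8)$. The second concerns at most $2Mn^{1/4}$ cells, each with expected pilot count at least $\eta n^{1/2}/2$. Chernoff's bound for the counts and Hoeffding's inequality for the means then give $P(\mathcal E^c)\le C/n$.

On $\mathcal E$, a rare stratum has $p_j\le\frac32n^{-1/4}$, and a frequent stratum has $\frac12\le p_j/\tilde p_j\le\frac32$. Each $\mathcal A_j$ contains all best treatments and no treatment with $\mu_{ja}<v_j-2n^{-1/8}$.

Extend the main sample to an infinite i.i.d. sequence, and let Step 2 of the algorithm take any missing observations from this extension. For an empty cell in part (a), it takes one observation. The frequencies $\hat p_j$ are left unchanged. On $\mathcal E$, part (b) requests a Poisson number with mean at most $\eta np_j/4$ from a cell whose expected count is at least $3\eta np_j/4$, where $np_j\ge n^{3/4}/2$. Part (c) requests a Poisson$(n/2)$ number out of $m$. By Chernoff's bound, the extension is needed with probability at most $C/n$. We therefore analyze the extended version from now on.

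Call the main sequence $(H_i,A_i)$ the design. The successive outcomes and success labels within each cell are i.i.d. These sequences are independent across cells and independent of the design.

*Step 2. A bound for weighted sums.* Put $\Delta_j=\hat V_j-\hat p_jv_j$. We claim that for any bounded nonrandom sequence $(z_j)$, on $\mathcal E$,
$$\mathbb E\Big[\Big|\sum_jz_j\Delta_j\Big|\;\Big|\;\text{pilot}\Big]\le C\sum_j|z_j|r_{nj}+C\Big(n^{-1/2}\sum_jz_j^2r_{nj}\Big)^{1/2}. \tag{A.3}$$
All moments in this step are conditional on a pilot sample in $\mathcal E$.

For frequent strata, $r_{nj}=s_j/\sqrt n$, and the $\Delta_j$ are independent given the design. In case (a), $\Delta_j$ has conditional mean zero. Conditioning on the stratum count and using (A.2) gives $\mathbb E\Delta_j^2\le Cp_j/n$. In case (b), $\hat v_j$ is independent of the design, and Lemma 2(i) gives
$$|\mathbb E\hat v_j-v_j|\le C\{np_j\ln(e/p_j)\}^{-1/2},\qquad\operatorname{Var}\hat v_j\le Cp_j^{-5/4}/n .$$
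Also $\mathbb E\hat p_j=p_j$ and $\mathbb E\hat p_j^2\le Cp_j^2$. By (A.1), in both cases
$$\mathbb E\big|\mathbb E[\Delta_j\mid\text{design}]\big|\le Cr_{nj},\qquad\mathbb E\operatorname{Var}(\Delta_j\mid\text{design})\le Cr_{nj}/\sqrt n .$$
This proves (A.3) for the sum over frequent strata.

For rare strata, all coordinates of all the vectors $N^{(j)}$ are independent Poisson variables, with means
$$x_{a1}=\tfrac n2p_j\pi_{ja}\mu_{ja},\qquad x_{a0}=\tfrac n2p_j\pi_{ja}(1-\mu_{ja}).$$
By A1(ii), the function (2.3) equals $np_jv_j/2$ at this point. If $h$ denotes the denominator in (2.3), then $x_{a1}/h\le1$ and $|x|/h\le1/\eta$. The partial derivatives of each ratio are therefore bounded by $3/\eta$ in absolute value, and Lemma 1 applies with $\Lambda=3/\eta$. It gives
$$|\mathbb E\hat V_j-p_jv_j|\le C\min\Big\{p_j,\sqrt{\frac{p_j}{n\ln n}}\Big\},\qquad\operatorname{Var}\hat V_j\le\frac{Cn^{1/16}p_j}n .$$

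The bias bound is at most $Cr_{nj}$. Indeed, $\ln(e/p_j)\le C\ln n$ when $p_j\ge n^{-2}$, and $p_j\le Cs_j/\sqrt n$ when $p_j<n^{-2}$. Since $p_j\le\frac32n^{-1/4}$, we have $n^{1/16}p_j\le C\min\{\sqrt n\,p_j,p_j^{3/4}\}$. The variance is thus at most $Cr_{nj}/\sqrt n$. Finally, $\sum_{j\text{ rare}}z_jv_j(\hat p_j-p_j)$ has mean zero and variance at most $\sum_jz_j^2p_j/m$. Together with (A.1), this proves (A.3).

*Step 3. Conclusion.* When $\hat\Sigma$ is nonsingular,
$$\hat\beta_1-\beta_1^*=\hat\Sigma^{-1}U_n,\qquad U_n=\sum_j\hat p_jb_j\varepsilon_j+\sum_jb_j\Delta_j .$$
The first sum is an average of bounded i.i.d. vectors with mean zero. The second is $o_P(1)$ by (A.3). Since $\hat\Sigma^{-1}-\Sigma^{-1}=O_P(n^{-1/2})$, we obtain, uniformly over $\mathcal P(p)$,
$$c'(\hat\beta_1-\beta_1^*)=\sum_j\hat p_jw_j\varepsilon_j+\sum_jw_j\Delta_j+o_P(n^{-1/2}). \tag{A.4}$$
Part (i) follows from (A.3) with $z_j=w_j$ and the inequality $2\sqrt{xy}\le x+y$.

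For (ii), write $\sum_j\hat V_j-V=\sum_j\Delta_j+\sum_j(\hat p_j-p_j)v_j$. Apply (A.3) with $z_j=1$, and use $\sum_jr_{nj}\ge n^{-1/2}$. Because of the truncation, the events excluded in Step 1 add at most $C/n$ to the risk. ∎

**Proof of Theorem 2** We have $\gamma_j\le Cp_j^{3/4}\le Cs_j$, so $\sigma_c^2$ is finite. Applying (A.3) with $z_j=w_j1\{j>J\}$ gives
$$\sqrt n\,\mathbb E\Big[1_{\mathcal E}\Big|\sum_{j>J}w_j\Delta_j\Big|\Big]\le C\sum_{j>J}|w_j|s_j+C\Big(\sum_{j>J}w_j^2s_j\Big)^{1/2}. \tag{A.5}$$
The right side is free of $n$ and tends to zero as $J\to\infty$.

Fix $J$. For large $n$, on $\mathcal E$, every stratum $j\le J$ is frequent and $\mathcal A_j$ is exactly its set of best treatments. Given the pilot and the design, the variables $\sqrt n\Delta_j$, $j\le J$, are independent. Their conditional characteristic functions converge in probability to those of $N(0,\gamma_j)$. For $d_j=1$ this is the central limit theorem for a cell mean. For $d_j\ge2$ it follows from Lemma 2(ii), since $\nu/n\to\eta p_j/8$, $L(\tilde p_j)\to L(p_j)$ and $\hat p_j\to p_j$.

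The term $\sqrt n\sum_j\hat p_jw_j\varepsilon_j$ depends only on the design and converges to $N(0,\sum_jp_jw_j^2\varepsilon_j^2)$. Consequently,
$$\sqrt n\Big(\sum_j\hat p_jw_j\varepsilon_j+\sum_{j\le J}w_j\Delta_j\Big)\xrightarrow{d}N\Big(0,\ \sum_jp_jw_j^2\varepsilon_j^2+\sum_{j\le J}w_j^2\gamma_j\Big).$$
Letting $J\to\infty$ and using (A.4) and (A.5) proves the first assertion.

At a regular law, for each fixed $j$,
$$\Delta_j=\frac1m\sum_{i\text{ main}}\frac{1\{H_i=j,A_i=a(j)\}}{\pi_{j,a(j)}}(Y_i-v_j)+o_P(n^{-1/2}).$$
The sum of these linear terms over $j>J$, with weights $w_j$, has variance at most $\sum_{j>J}w_j^2p_j/(\eta m)$. With (A.4) and (A.5), this gives (3.2) for the main sample average. That average differs from the full sample average by $o_P(n^{-1/2})$, because $n_0/n\to0$. ∎

**Proof of Theorem 3** For fixed $j$, the $j$th summand of $\hat\sigma_c^2$ converges in probability to the $j$th summand of $\sigma_c^2$. On $\mathcal E$, the expression in braces is at most $O_P(1)p_j^{3/4}$, uniformly over frequent $j$. Moreover $\sup_j|\hat w_j-w_j|=O_P(n^{-1/2})$, and there are at most $n^{1/4}$ frequent strata. The terms with $j>J$ therefore sum to at most
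$$O_P(1)\sum_{j>J}w_j^2s_j+O_P(n^{-3/4}),$$
where the random factors do not depend on $J$. Let $n\to\infty$ and then $J\to\infty$. The second assertion follows from Slutsky's lemma. ∎

**Proof of Theorem 4** Consider the submodel in which $A$ is uniform and independent of $H$, $Y_1=0$, and $Y$ is Bernoulli with
$$\mu_{j1}=\tfrac12+\tau_j,\qquad\mu_{j2}=\tfrac12,\qquad\mu_{ja}=0\ \ (a>2),\qquad|\tau_j|\le\tfrac14. \tag{A.6}$$
Here $v_j=\frac12+(\tau_j)_+$, and the law is regular when every $\tau_j\ne0$. For a finite set $I$, write $S_I=\sum_{j\in I}|w_j|s_j$ and $p(I)=\sum_{j\in I}p_j$. Put $\bar w=\sup_j|w_j|$.

(i) We place hard problems for different sample sizes on disjoint sets, as is usual for lower bounds at a fixed law (e.g., Birgé, 1986). Since $S_c(p)=\infty$, the strata can be partitioned into finite sets $I_1,I_2,\ldots$ with $S_{I_l}\ge8^l$. Choose increasing $n_l$ such that $n_lp_j\ge\ln(e/p_j)$ for all $j\in I_l$. Give the blocks $(\tau_j)_{j\in I_l}$ independent priors, taken from Lemma 3 with $n=n_l$.

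Apply that lemma conditionally on the other blocks, with $t=S_{I_l}^{2/3}\ge4^l$. This gives
$$\mathbb E_\tau\,P_\tau\big(\sqrt{n_l}\,|\hat\theta_{n_l}-c'\beta_1^*|\le4^l\big)\le p(I_l)/e+C(1+\bar w)2^{-l}.$$
The right side is summable in $l$. Hence the inner probability tends to zero for almost every $\tau$.

(ii) Take $w_j=1$ and $I=\{j:np_j\ge\ln(e/p_j)\}$, which is finite. In Lemma 3 choose $t=S_I/C_1$, with $C_1$ large enough that the second term is at most $1/8$. If $S_I$ exceeds a suitable constant $C_2$, the third term is also at most $1/8$. The error then exceeds $t/\sqrt n$ with probability at least $1/4$, which proves the bound.

If $S_I\le C_2$, compare the laws with $\tau_j\equiv0$ and $\tau_j\equiv1/(4\sqrt n)$. Their values of $V$ differ by $1/(4\sqrt n)$, and the $\chi^2$ divergence between the two samples is at most $e^{1/4}-1$. Le Cam's two-point bound gives a risk of at least $1/(C\sqrt n)$, which suffices. ∎

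**Proof of Theorem 5** Use the submodel (A.6), but with $\mu_{ja}=\frac12$ for all $a\ge2$. Put $\check\Delta_j=\mathbb E_n[1\{H=j\}](\check v_j-\frac12)$. The bias of $\check V$ is $\sum_jf_j(\tau_j)$, where
$$f_j(\tau)=\mathbb E_\tau\check\Delta_j-p_j\tau_+ .$$
At $\tau_j=0$, given the cell counts $N_{ja}$, the second moment of $\check v_j-\frac12$ is at most $\sum_a1/\{4\max(N_{ja},1)\}$. Thus (A.2) gives $\mathbb E_0\check\Delta_j^2\le M^2p_j/n$.

The likelihood ratio of $\tau_j=\tau$ to $\tau_j=0$ is
$$\ell_\tau=\prod_i\{1+2\tau(2Y_i-1)\}=\sum_T(2\tau)^{\#T}\prod_{i\in T}(2Y_i-1). \tag{A.7}$$
Here $i$ runs over the observations in cell $(j,1)$, and $T$ over subsets of them. Given the design, the products on the right are orthonormal under $\tau_j=0$. If $y=4\tau^2np_j\le1$, then by (A.2),
$$\mathbb E_0(\ell_\tau+\ell_{-\tau}-2)^2\le4\sum_{l\ge2}y^l/l!\le4y^2 .$$
For $np_j\ge1$ take $\tau_{nj}=1/(16M\sqrt{np_j})$. The Cauchy–Schwarz inequality yields
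$$f_j(\tau_{nj})+f_j(-\tau_{nj})-2f_j(0)\le8M\tau_{nj}^2p_j\sqrt{np_j}-p_j\tau_{nj}=-\tfrac12p_j\tau_{nj}.$$

Sum this over any set $I$ of strata with $np_j\ge1$. Whatever the other coordinates of $\tau$ are, one of the three choices $(\tau_j)_{j\in I}=\epsilon(\tau_{nj})_{j\in I}$, $\epsilon\in\{-1,0,1\}$, gives an absolute bias of at least
$$\frac18\sum_{j\in I}p_j\tau_{nj}=\frac1{128M\sqrt n}\sum_{j\in I}\sqrt{p_j}.$$
This proves the first assertion.

For the second, partition the strata into finite sets $I_l$ with $\sum_{j\in I_l}\sqrt{p_j}\ge l$. Choose increasing $n_l$ with $n_lp_j\ge1$ on $I_l$. Put $\tau_j=\epsilon_l\tau_{n_lj}$ for $j\in I_l$, where the $\epsilon_l$ are independent and uniform on $\{-1,0,1\}$. For each $l$, the absolute bias at sample size $n_l$ is at least $l/(128M\sqrt{n_l})$ with probability at least $1/3$. By the reverse Fatou lemma, this happens for infinitely many $l$ with positive probability. ∎

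## B Technical Lemmas

**Proof of Lemma 1** The density $k$ is even and entire, and $|k(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$. By Cauchy's estimate, $k'$ satisfies the same bound. Put $\psi(t)=\Psi(t^2)$ and
$$f(z)=\int_{\mathbb R^D}\psi(t)\prod_{a=1}^D\frac1\alpha\,k\Big(\frac{z_a-t_a}\alpha\Big)\,dt .$$
Since $|\psi(t)|\le\Lambda\sum_at_a^2$, the integral converges locally uniformly on $\mathbb C^D$. Thus $f$ is entire and even in each coordinate. For real $z$ we have $f(z)-f(0)=F(z^2)$, so $F$ has an entire extension.

Almost everywhere, $|\partial_a\psi(t)|\le2\Lambda|t_a|$. Integration by parts and the bound on $k$ give
$$|\partial_af(z)|\le C\Lambda(|z_a|+\alpha)\exp\Big(\alpha^{-1}\sum_r|\operatorname{Im}z_r|\Big).$$
Now $(\partial_aF)(z^2)=\partial_af(z)/(2z_a)$, and therefore
$$|(\partial_aF)(z^2)|\le C\Lambda\exp\Big(\alpha^{-1}\sum_r|\operatorname{Im}z_r|\Big). \tag{B.1}$$
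This is immediate for $|z_a|\ge\alpha$. For $|z_a|<\alpha$ it follows from the maximum modulus principle in $z_a$, at the cost of a factor $e$.

(i) Clearly $G(0)=F(0)=0$. By the product rule,
$$G(N+u_a)-G(N)=\partial^N\{e^{x_1+\cdots+x_D}\partial_aF(x)\}\big|_{x=0}.$$
As in analytic de-Poissonization (Jacquet and Szpankowski, 1998), apply Cauchy's formula on the circles $x_r=N_re^{i\phi_r}$, setting $x_r=0$ when $N_r=0$. By (B.1), the result is at most $C\Lambda$ times a product with one factor for each $q=N_r\ge1$, namely
$$\frac{q!}{2\pi q^q}\int_{-\pi}^\pi\exp\{q\cos\phi+\alpha^{-1}\sqrt q\,|\sin(\phi/2)|\}\,d\phi .$$
Write $y=|\sin(\phi/2)|\ge|\phi|/\pi$. The exponent equals $q-2qy^2+\alpha^{-1}\sqrt q\,y$, which is at most $q-qy^2+1/(4\alpha^2)$. Since $q!\le e\sqrt q\,(q/e)^q$, each factor is at most $3e^{1/(4\alpha^2)}$.

(ii) For real arguments, (B.1) gives $|F(x)|\le C\Lambda|x|$, and so $|F(x)-\Psi(x)|\le C\Lambda|x|$. The definition (2.1) and $\mathbb EZ_1^2<\infty$ also give
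$$|F(x)-\Psi(x)|\le C\Lambda(\alpha|x|^{1/2}+\alpha^2).$$
Use the first bound when $|x|\le\alpha^2$ and the second otherwise.

(iii) The Taylor expansion $e^{x_1+\cdots+x_D}F(x)=\sum_NG(N)x^N/N!$ converges absolutely and states that $\mathbb EG(N)=F(x)$. For an independent copy $N'$ of $N$,
$$\operatorname{Var}G(N)\le\tfrac12L^2\,\mathbb E|N-N'|^2\le DL^2|x|.\qquad∎$$

**Lemma 2** *Let $2\le d\le M$, and let the $d$ success counts be independent Poisson variables with means $\nu\mu_a$, where $\mu_a\in[0,1]$. Let $\hat v$ be given by (2.2), with $G$ built from the maximum at bandwidth $\alpha$, and with $L\ge1$ a bound on its increments. Put $v=\max_a\mu_a$.*

*(i) $|\mathbb E\hat v-v|\le C\alpha/\sqrt\nu$ and $\operatorname{Var}\hat v\le CL^2/\nu$.*

*(ii) Suppose that every $\mu_a$ equals a fixed $v$, that $\nu\to\infty$, and that $L\to L_0<\infty$. Then $\sqrt\nu(\hat v-v)\xrightarrow{d}N\{0,v(d^{-1}+dL_0^2)\}$.*

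**Proof.** (i) Let $x=\nu\mu$, and let $\bar x$ have all coordinates equal to $|x|/d$. Giving the $R$ successes new uniform labels produces a vector $N^*$ of independent Poisson variables with mean $\bar x$, and $g_0=\mathbb E[G(N^*)\mid R]$. Thus $\mathbb Eg_R=F(x)$, $\mathbb Eg_0=F(\bar x)$ and $\mathbb ER/d=\Psi(\bar x)$. It follows that
$$\nu(\mathbb E\hat v-v)=\{F(x)-\Psi(x)\}-\{F(\bar x)-\Psi(\bar x)\},$$
and Lemma 1(ii) gives the bias bound. Lemma 1(iii) bounds the variances of $g_R$ and $g_0$ by $CL^2\nu$. The other two terms in (2.2) have variances at most $\nu$ and $dL^2\nu$.

(ii) If $v=0$, then $R=0$ and $\hat v=0$. Suppose $v>0$, and condition on $R\ge1$. The labels $a_t$ are then independent and uniform. With independent standard normal variables $\zeta_t$, the variable $\nu\hat v-R/d$ has the same conditional law as
$$\sum_{t=1}^R\big\{g_t-g_{t-1}+(L^2-\omega_t)^{1/2}\zeta_t\big\}.$$
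The summands are martingale differences with conditional variance exactly $L^2$. Their conditional third absolute moments are at most $CL^3$, because $|g_t-g_{t-1}|\le2L$.

After division by $L\sqrt R$, the conditional characteristic function of each summand at $y$ is within $C|y|^3R^{-3/2}$ of $e^{-y^2/(2R)}$. Put $W=(\nu\hat v-R/d)/(L\sqrt R)$. Successive conditioning gives
$$\big|\mathbb E[e^{iyW}\mid R]-e^{-y^2/2}\big|\le C|y|^3R^{-1/2}.$$
Hence $W$ is asymptotically standard normal and independent of $(R-d\nu v)/\sqrt\nu$, which converges to $N(0,dv)$. The claim follows from
$$\sqrt\nu(\hat v-v)=\frac{R-d\nu v}{d\sqrt\nu}+L\sqrt{R/\nu}\;W.\qquad∎$$

**Lemma 3** *In the submodel (A.6), let $\theta=\sum_jw_jp_jv_j$. Let $I$ be a finite set with $S_I>0$ and $np_j\ge\ln(e/p_j)$ for all $j\in I$. There is a prior for $(\tau_j)_{j\in I}$, with every $\tau_j\ne0$ almost surely, such that*
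$$\Pr\big(\sqrt n\,|\hat\theta-\theta|\le t\big)\le\frac{p(I)}e+\frac{Ct}{S_I}+\frac{C\bar wS_I}{t^2}$$
*for every estimator $\hat\theta$, every $t>0$ and all fixed values of the other $\tau_j$. The probability is over the prior and the data.*

**Proof.** Let $E_q$ be the uniform distance on $[-1,1]$ from $|y|$ to the polynomials of degree at most $q$. Lemma 1 of Cai and Low (2011) states that, for even $q\ge2$, there are two symmetric probability measures on $[-1,1]$ whose moments agree up to order $q$ and whose first absolute moments differ by $2E_q$. By Bernstein's theorem, quoted there, $qE_q$ has a positive limit, so $E_q\ge1/(Cq)$.

Convolve both measures with the uniform law on $[-E_q/2,E_q/2]$ and rescale by $1/2$. This gives symmetric atomless laws $\rho_{0q}$ and $\rho_{1q}$ on $[-1,1]$. Their moments agree up to order $q$, and
$$\int y_+\,d(\rho_{1q}-\rho_{0q})\ge1/(Cq).$$

Let $q_j$ be the smallest even integer that is at least $\ln(e/p_j)$, so that $q_j\le3\ln(e/p_j)$. Put
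$$\delta_j=\tfrac12\{q_j/(e^3np_j)\}^{1/2}<\tfrac14 .$$
Draw $\xi$ uniformly from $[0,1]$. Given $\xi$, draw the ratios $\tau_j/\delta_j$, $j\in I$, independently from $(1-\xi)\rho_{0q_j}+\xi\rho_{1q_j}$, exchanging the two measures when $w_j<0$. Then $\mathbb E[\theta\mid\xi]=\theta_0+\Gamma\xi$ for constants $\theta_0$ and $\Gamma$. Using (A.1),
$$\Gamma\ge\sum_{j\in I}\frac{|w_j|p_j\delta_j}{Cq_j}\ge\frac{S_I}{C\sqrt n},\qquad\operatorname{Var}(\theta\mid\xi)\le\sum_{j\in I}w_j^2p_j^2\delta_j^2\le\frac{C\bar wS_I}n. \tag{B.2}$$

Let $P^\xi$ be the law of the data given $\xi$. Given all the pairs $(H_i,A_i)$, it is a product over strata. In stratum $j\in I$, expand the density with respect to $\tau_j=0$ as in (A.7). In the difference between the densities for $\xi$ and for $0$, all terms with $\#T\le q_j$ cancel. By orthonormality and (A.2), the expected squared $L_2$ norm of this difference is at most
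$$\sum_{l>q_j}\frac{(4\delta_j^2np_j)^l}{l!}=\sum_{l>q_j}\frac{(q_j/e^3)^l}{l!}\le\sum_{l>q_j}e^{-2l}\le e^{-2q_j}\le(p_j/e)^2 .$$
Total variation distance is subadditive over products. The distance between $P^\xi$ and $P^0$ is therefore at most $p(I)/e$.

If the data were drawn from $P^0$ independently of $\xi$, the event $\sqrt n\,|\hat\theta-\theta_0-\Gamma\xi|\le2t$ would have probability at most $4t/(\sqrt n\,\Gamma)$. Hence
$$\Pr\big(\sqrt n\,|\hat\theta-\theta|\le t\big)\le\frac{p(I)}e+\frac{4t}{\sqrt n\,\Gamma}+\Pr\big(\sqrt n\,|\theta-\theta_0-\Gamma\xi|>t\big).$$
Chebyshev's inequality and (B.2) complete the proof. ∎

## References

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probability Theory and Related Fields* 71, 271–291.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10, 672–688.

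Borisov, I. S. (1981). Some limit theorems for empirical distributions. *Abstracts of the Third Vilnius Conference on Probability Theory and Mathematical Statistics* 1, 71–72.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. *Statistical Methods in Medical Research* 19, 317–343.

Durst, M. and Dudley, R. M. (1980). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probability and Mathematical Statistics* 1, 109–115.

Fan, Y., He, M., Su, L. and Zhou, X.-H. (2019). A smoothed Q-learning algorithm for estimating optimal dynamic treatment regimes. *Scandinavian Journal of Statistics* 46, 446–469.

Hao, Y. and Orlitsky, A. (2020). Data amplification: instance-optimal property estimation. *Proceedings of the 37th International Conference on Machine Learning*.

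Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

Jacquet, P. and Szpankowski, W. (1998). Analytical depoissonization and its applications. *Theoretical Computer Science* 201, 1–62.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64, 6672–6706.

Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. *Electronic Journal of Statistics* 8, 1225–1272.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44, 713–742.

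Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: correcting bias under the null. *Scandinavian Journal of Statistics* 37, 126–146.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. Springer.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research* 21.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
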